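# Bounded Information Gain Makes Planning with Latent Contexts Quasi-Polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayes-optimal planning in contextual partially observable Markov decision processes (CPOMDPs) with an arbitrary prior over contexts. Each context is assumed to be fully observed, to have finite observable memory, or to have informative emissions. We show that the mutual information between the context and the trajectory controls the difficulty of planning. Suppose that no policy gains more than $B$ nats per episode, and let $n$ bound the horizon and the size of one context's model. At any fixed accuracy, $(\log n)^{O(B\log B)}$ contexts sampled from the prior suffice to compute a near-optimal history-dependent policy, in time $\exp((\log n)^{O(B\log B)})$. The algorithm optimizes an information-directed objective with negative temperature on the sample. Its analysis rests on a generalization bound that holds for all policies at once. An exponent of order $B$ is necessary, unconditionally for the number of contexts and under the randomized Exponential Time Hypothesis (ETH) for the running time.

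## 1 Introduction

An agent often knows a distribution over environments without knowing which one it faces. A CPOMDP models this by a hidden context, drawn once per episode, that selects the dynamics, the sensors and the rewards. Exact planning is PSPACE-hard even when every context is a fully observed MDP [1]. Dynamic programming over beliefs takes time exponential in the number of contexts.

Shi, Dorothy and Fu [2] argue that the context should be treated differently from other hidden variables. Their C-IDS algorithm adds the information gain $I(C;Y)$ about the context to the return, and trains the policy on contexts drawn from the posterior. Their analysis takes the resulting planning problem as solved. This raises a basic question: does the information gain say anything about how hard a CPOMDP is to solve?

Consider a robot in a long corridor, where the context sets a faint sensor bias in every cell. There may be exponentially many contexts, and the posterior may move in a new direction at each step, yet a whole episode reveals only a few bits. One would like to plan against a handful of sampled contexts. The difficulty is that there are doubly exponentially many history-dependent policies, and the planner can tailor every action to its sample.

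**Contribution.** We prove that bounded information gain is enough to overcome this difficulty.

1. Polylogarithmically many sampled contexts reproduce the value and the trajectory law of every policy simultaneously. The error depends only on the information the policy gains under the prior and under the sample (Theorem 3.6).
2. If every policy gains at most $B$ nats, Bayes-optimal planning has a quasi-polynomial approximation scheme (Theorem 3.7). The hypothesis concerns only average Shannon information. Likelihood ratios may be unbounded, and the contexts need not be few, separated or low-dimensional.
3. At fixed accuracy, the exponent of $\log n$ is optimal up to a factor $O(\log B)$ (Theorem 4.2).

**Related Work.** Contextual MDPs were introduced in [3] and information-directed sampling in [4]. Existing quasi-polynomial planners assume that observations are informative, as in observable POMDPs [5], separated latent MDPs [6] and decodable POMDPs [7]. We assume an upper bound on information about the context. Tractability of the individual environments does not in general carry over to a family of them [8].

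Generalization across sampled tasks has been studied through algorithmic stability [9], density estimation [10] and sample average approximation [11]. Information penalties have been used to prevent memorization in meta-learning [12]. We know of no earlier bound on planning time in terms of trajectory mutual information alone.

For one fixed policy, approximating a mixture by sampled components is the soft covering problem [13]. Uniformity over policies is closer to compressing a protocol between the agent and the context. Ramamoorthy and Rao [14] compress a protocol to $I_1 2^{O(I_2)}$ bits when the parties reveal $I_1$ and $I_2$ bits. Here the agent's $I_1$ can grow linearly with the horizon, which would leave planning exponential. Our main task is to remove that dependence.

The proof borrows three ideas. That a short message influences few coordinates is the principle of presampling [15, 16]. The drift correction comes from enlargement of filtrations [17]. The lower bound adapts the recursion used in private information retrieval [18].

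## 2 Contextual Partially Observable Markov Decision Process

A CPOMDP is a measurable family $\{M_c\}_{c\in\mathcal C}$ of POMDPs with common finite action and observation sets $\mathcal A$ and $\mathcal O$. The context space $\mathcal C$ may be infinite. An episode draws $C$ from a prior $p$. At steps $t=1,\dots,T$ the agent plays $a_t$ and observes $o_t$. Rewards lie in $[0,1]$ and need not be observed. Policies may randomize and use the whole history.

**Assumption 2.1 (Finite observable memory).** There are a finite set $\mathcal Z$, a fixed $z_1$ and a context-independent update $z_{t+1}=\varphi(z_t,a_t,o_t)$ with the following property. Put $x_t=(t,z_t,a_t)$. In context $c$, given the history and $a_t$, the observation has law $P_c(\cdot\mid x_t)$ and the reward has mean $r_c(x_t)$.

Every MDP with a hidden context satisfies this, with $z_t$ the state. Corollary 3.8 treats hidden states with informative emissions.

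The *size* $n\ge3$ bounds $T,|\mathcal Z|,|\mathcal A|,|\mathcal O|$ and, for computational statements, the bit length of the model's entries. It does not involve $|\mathcal C|$.

Let $Y=(a_1,o_1,\dots,a_T,o_T)$ have law $P_c^\pi$ in context $c$, and let $P_p^\pi=\int P_c^\pi\,dp(c)$. Define

$$
V_c(\pi)=\mathbb E_c^\pi\Big[\frac1T\sum_{t=1}^T r_c(x_t)\Big],\qquad
V_p(\pi)=\int V_c(\pi)\,dp(c),\qquad
I_p(\pi)=I(C;Y).
$$

Logarithms are natural unless a base is shown.

### 2.1 Planning with an Information-Directed Objective on Sampled Contexts

> **Algorithm 1.** Input: sample size $m$, temperature $\tau\in(0,1)$, accuracy $\epsilon$.
> 1. Draw $c_1,\dots,c_m$ independently from $p$ and read their models. Let $\hat p$ be their empirical distribution.
> 2. Return a policy $\hat\pi$ that maximizes $\hat J(\pi)=V_{\hat p}(\pi)-\tau I_{\hat p}(\pi)$ to within $\epsilon/3$.

The information term has the opposite sign to the one in C-IDS. To see why, take $n\gg m$ equally likely contexts, horizon $m$, and one action per context that tests for it. Testing the sampled contexts always succeeds under $\hat p$ and almost never under $p$. The penalty discourages this kind of memorization.

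### 2.2 Dynamic Programming for the Sampled Objective

**Lemma 2.2.** Step 2 can be carried out in time $(n\log(2m)/\epsilon)^{O(m)}$.

*Proof.* See Appendix A. ∎

## 3 Generalization Analysis of the Algorithm

We compress the function $c\mapsto V_c(\pi)$ into a short random string, and then take a union bound over strings.

Fix an integer $D\ge3$ and set

$$
w=\lceil2\log_2D\rceil+8,\qquad k_j=j(w+1),\qquad J=7D+6,\qquad K=k_{J+1}=O(D\log D).
$$

Three further constants $\Lambda,\eta,r$ depend only on $D$ and are chosen in the proof of Lemma 3.5. We assume that $n$ exceeds a threshold depending on $D$. This costs only a constant depending on $D$, because $n$ can always be increased.

**Binary protocols.** Fix a finite query set $\mathcal X$, a length $L$ and functions $\mu_c:\mathcal X\to[-1/n,1/n]$. A *protocol* has a random seed $\omega$. At step $t\le L$, it uses $(\omega,y_{<t})$ to choose a query $x_t\in\mathcal X$ and a *forecast* $\bar\mu_t\in[-1/n,1/n]\cap L^{-1}\mathbb Z$. It then receives a sign $y_t$. At the end it outputs a bit $R=R(\omega,y)$.

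The sign $y_t$ has conditional mean $\mu_c(x_t)$ under the law $\mathbb P_c$, and $\bar\mu_t$ under the reference law $\mathbb Q$. The *cost* in context $c$ is

$$
\kappa_c=\mathbb E_c\sum_t(\mu_c(x_t)-\bar\mu_t)^2 .
$$

**Lemma 3.1.** There are $\mathcal X$, $L$ and $(\mu_c)$, depending only on the CPOMDP, with $|\mathcal X|\le n^{12}$ and $L\le n^5$, such that the following holds. Let $\pi$ be a policy and $p,p'$ two priors. Let $g(c)$ be either $V_c(\pi)$ or the $P_c^\pi$-probability of a fixed event. Then some protocol satisfies $|\mathbb P_c(R=1)-g(c)|\le1/D$ for all $c$, and

$$
\int\kappa_c\,dp\le4I_p(\pi)+14,\qquad \int\kappa_c\,dp'\le4I_{p'}(\pi)+14 .
$$

*Proof.* See Appendix A. ∎

**The sketch.** Fix a protocol. Let $U_t^k$, for $t\le L$ and $k\le K$, be independent uniform variables on $[0,1]$, independent of the protocol. Put $\mathcal F_t=\sigma(\omega,U,y_1,\dots,y_t)$ and $\xi_t=y_t-\bar\mu_t$. "Predictable" refers to this filtration.

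Start with $W_0=R$ and $\gamma_t^0=0$. Given $W_k$, define

$$
\beta_t^k=\mathbb E_{\mathbb Q}[\xi_t\mid\mathcal F_{t-1},W_k],\qquad
\iota_t^k=\mathbb E_{\mathbb Q}[(\beta_t^k)^2\mid\mathcal F_{t-1}].
$$

Thus $\iota_t^k$ measures how much $W_k$ reveals about step $t$. Let $\gamma_t^{k+1}$ be the least positive multiple of $1/L$ that is at least $\min\{1,\gamma_t^k+r^2\iota_t^k\}$. Mark step $t$ with $M_t^{k+1}=\mathbf 1\{U_t^{k+1}\le\gamma_t^{k+1}\}$.

The string $W_{k+1}$ consists of $W_k$ followed by the record

$$
(t,\ x_t,\ \bar\mu_t,\ \gamma_t^1,\dots,\gamma_t^{k+1},\ \tilde\beta_t^k)
$$

of each step with $M_t^{k+1}=1$. Here $\tilde\beta_t^k$ is $\beta_t^k$ rounded toward zero to a multiple of $1/L$. We use a fixed prefix-free encoding. By induction, $W_k$, $\beta^k$ and $\gamma^{k+1}$ depend only on $(\omega,y,U^1,\dots,U^k)$.

**Lemma 3.2.** We have $\mathbb E_{\mathbb Q}\sum_t\iota_t^k\le2\,\mathbb E_{\mathbb Q}|W_k|$ and $\mathbb E_{\mathbb Q}|W_K|=O_D((\log n)^K)$.

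*Proof.* See Appendix A. ∎

**The decoder.** Fix a context $c$ and put

$$
f_t=\frac{\mu_c(x_t)-\bar\mu_t}{1-\bar\mu_t^2},\qquad\text{so that}\qquad
\frac{d\mathbb P_c}{d\mathbb Q}=\prod_t(1+f_t\xi_t),\qquad |f_t|\le\frac3n .
$$

The *mass* of a set of steps is the sum of $f_t^2$ over it. For each *tier* $j\le J$ let

$$
S_j=\{t: rf_t^2\le\gamma_t^{k_j}\}.
$$

These sets are predictable and increase with $j$. Their steps are marked often enough for their mass to be estimated.

Given a starting value $j_0$, we form $D$ consecutive *epochs*. Epoch $i$ uses tier $j_i=j_0-i$. Set $\nu_0=0$, and let $\nu_i$ be the first $t>\nu_{i-1}$ with

$$
\sum_{s\in(\nu_{i-1},t]\cap S_{j_i}} f_s^2\,M_s^{k}/\gamma_s^{k}\ \ge1,\qquad k=k_{j_i},
$$

or $\nu_i=L$ if there is none. Let $E_i=(\nu_{i-1},\nu_i]\cap S_{j_i}$. For $0\le s\le w$, let $\hat u_{i,s}$ be the sum

$$
\sum_{t\in E_i}f_t\,\tilde\beta_t^{k}\,M_t^{k+1}/\gamma_t^{k+1},\qquad k=k_{j_i}+s,
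$$

clipped to $[-\Lambda,\Lambda]$.

For $F$ analytic on $|\zeta|\le2$, let $\mathcal TF$ be its degree-$w$ Taylor polynomial at $0$, evaluated at $1$. Cauchy's formula gives

$$
\mathcal TF=\mathbb E_\zeta\Big[F(\zeta)\sum_{d=0}^w\zeta^{-d}\Big],\qquad \zeta\text{ uniform on }|\zeta|=2, \tag{1}
$$

and the inner sum has modulus at most $2$. Define

$$
\Pi_{i,s}(\zeta)=\prod_{l<s}\big(1-e^{-\zeta\hat u_{i,l}}\big),\qquad
\Phi_i=\mathcal T\sum_{s=0}^w\Pi_{i,s},\qquad
G_{j_0}=R\prod_{i=1}^D\Phi_i .
$$

Let $G$ be the average of $G_{j_0}$ over $j_0=D+6l$ for $l=1,\dots,D$.

Only marked steps enter these formulas. Hence $G=G(W_K,c)$ for a function that does not depend on the protocol. For $\Lambda\ge1$ it satisfies $|G|\le e^{O(\Lambda wD)}$.

**Decomposition of the error.** The following predictable sets are used only in the analysis. Let $E_i'$ be the longest initial part of $E_i$ with mass at most $2$. Let $N_i$ be the longest initial part of $(\nu_{i-1},\nu_i]\setminus S_{j_i+1}$ with mass at most $D$. Put

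$$
Z_i(\zeta)=\prod_{t\in E_i'}(1+\zeta f_t\xi_t)\prod_{t\in N_i}(1+f_t\xi_t),\qquad \tilde Z_i=\mathcal TZ_i .
$$

Then

$$
\begin{aligned}
\mathbb P_c(R=1)-\mathbb E_{\mathbb Q}G_{j_0}
={}&\underbrace{\mathbb P_c(R=1)-\mathbb E_{\mathbb Q}\Big[R\prod_iZ_i(1)\Big]}_{\Delta^{(1)}}
+\underbrace{\mathbb E_{\mathbb Q}\Big[R\Big(\prod_iZ_i(1)-\prod_i\tilde Z_i\Big)\Big]}_{\Delta^{(2)}}\\
&+\underbrace{\mathbb E_{\mathbb Q}\Big[R\Big(\prod_i\tilde Z_i-\prod_i\Phi_i\Big)\Big]}_{\Delta^{(3)}} .
\end{aligned}\tag{2}
$$

### 3.1 Bounding the Omission Term $\Delta^{(1)}$

The first term discards the steps that fall between the current tier and the next. For most starting values, these steps carry little mass.

**Lemma 3.3.** The average of $|\Delta^{(1)}|$ over the $D$ starting values is at most $3\sqrt{(6\kappa_c+1)/D}$.

*Proof.* See Appendix A. ∎

### 3.2 Bounding the Truncation Term $\Delta^{(2)}$

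Each $E_i'$ has constant mass, so a Taylor polynomial of logarithmic degree is accurate.

**Lemma 3.4.** $|\Delta^{(2)}|\le1/D$.

*Proof.* See Appendix A. ∎

### 3.3 Bounding the Sketching Term $\Delta^{(3)}$

We replace the likelihood factors by decoded ones, starting from the last epoch. The steps of $N_i$ need no correction, because the relevant part of the sketch reveals almost nothing about them.

**Lemma 3.5.** $|\Delta^{(3)}|\le1/D$.

*Proof.* See Appendix A. ∎

### 3.4 Final Generalization and Planning Bounds

**Theorem 3.6 (Uniform generalization over policies).** Let Assumption 2.1 hold. For each integer $D\ge3$ there is a constant $A_D$ with the following property. Let $p$ be any prior, let $\delta\in(0,1)$, and let

$$
m\ge A_D(\log n)^{K}\log(2/\delta),\qquad K=O(D\log D).
$$

With probability at least $1-\delta$, every history-dependent policy $\pi$ satisfies

$$
\max\Big\{|V_p(\pi)-V_{\hat p}(\pi)|,\ \mathrm{TV}(P_p^\pi,P_{\hat p}^\pi)\Big\}
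\le60\sqrt{\frac{1+I_p(\pi)+I_{\hat p}(\pi)}{D}} .
$$

*Proof.* By Hoeffding's and Kraft's inequalities, with probability at least $1-\delta$ every codeword $v$ satisfies

$$
\Big|\int G(v,c)\,d(p-\hat p)(c)\Big|\le\|G\|_\infty\sqrt{2(|v|+\log(2/\delta))/m}.
$$

Work on this event. By Lemma 3.2 and Jensen's inequality, if $A_D$ is large then every protocol has $\big|\int\mathbb E_{\mathbb Q}G(W_K,c)\,d(p-\hat p)\big|\le1/D$.

Given $\pi$ and $g$, take the protocol of Lemma 3.1 with $p'=\hat p$. By (2) and Lemmas 3.3–3.5,

$$
|g(c)-\mathbb E_{\mathbb Q}G(W_K,c)|\le3\sqrt{(6\kappa_c+1)/D}+3/D\qquad\text{for every }c .
$$

Integrating against $p$ and $\hat p$ gives

$$
\Big|\int g\,d(p-\hat p)\Big|\le3\sqrt{\frac{24I_p(\pi)+85}{D}}+3\sqrt{\frac{24I_{\hat p}(\pi)+85}{D}}+\frac7D .
$$

This is at most the stated bound. Take $g(c)=V_c(\pi)$ for the value, and the supremum over events for total variation. ∎

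**Theorem 3.7 (Planning).** Let Assumption 2.1 hold and let $0<\tau\le\epsilon<1$. Run Algorithm 1 with the sample size of Theorem 3.6 for $D=\lceil9\cdot60^2/(\epsilon\tau)\rceil$ and $\delta=\epsilon/3$. It takes time $\exp(O_{\epsilon,\tau}((\log n)^{K+1}))$, and for every prior

$$
\mathbb E\big[V_p(\hat\pi)+\tau I_p(\hat\pi)\big]\ \ge\ \max_\pi\big[V_p(\pi)-\tau I_p(\pi)\big]-\epsilon .
$$

In particular, suppose that $I_p(\pi)\le B$ for all $\pi$, where $B\ge1$. Then $\tau=\epsilon/B$ gives

$$
\mathbb E\,V_p(\hat\pi)\ge\max_\pi V_p(\pi)-3\epsilon,\qquad K=O\Big(\frac B{\epsilon^2}\log\frac{2B}{\epsilon}\Big).
$$

*Proof.* For $x\ge0$, the AM–GM inequality gives

$$
60\sqrt{(1+x)/D}\le\epsilon/6+\tau(1+x)/6\le\epsilon/3+\tau x .
$$

On the event of Theorem 3.6 we therefore have $V_p(\hat\pi)+\tau I_p(\hat\pi)\ge\hat J(\hat\pi)-\epsilon/3$. Off that event, the left side is at least $0\ge\hat J(\hat\pi)-1$. Its expectation is thus at least $\mathbb E\hat J(\pi)-\epsilon$ for every fixed $\pi$.

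Mutual information is concave in the prior, so $\mathbb E\hat J(\pi)\ge V_p(\pi)-\tau I_p(\pi)$. Lemma 2.2 gives the running time. ∎

A POMDP is *$\alpha$-observable* if its emission maps shrink the $\ell_1$ distance between any two state distributions by a factor of at most $1/\alpha$.

**Corollary 3.8 (Hidden states).** Suppose that every $M_c$ is $\alpha$-observable, and that $n$ bounds its numbers of states, actions and observations, its horizon and its bit lengths. Then Theorems 3.6 and 3.7 hold without Assumption 2.1, with larger universal constants and with $\log n$ replaced by $O(\alpha^{-4}\log^2(nD))$.

*Proof.* See Appendix A. ∎

**Remark 3.9.** The information bound holds at most posteriors visited by C-IDS. A maximizer of $V+\tau I$ gains at least $\max_\pi I-1/\tau$, and the expected gains over all episodes sum to at most $\log|\mathcal C|$. So the expected number of episodes with $\max_\pi I>1+1/\tau$ is at most $\log|\mathcal C|$.

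## 4 Lower Bounds

**Environment.** Take a complete $q$-ary tree of depth $d$. A *relay* visits its internal nodes in a fixed order, children before parents. At each node the agent plays $a\in\{0,1\}^q$ and observes one bit.

The context contains a leaf $i=(i_1,\dots,i_d)$ and mask bits $b_1,\dots,b_d$. At the ancestor of $i$ of depth $j-1$, the observation is $a_{i_j}\oplus b_j$. At every other node it is a fair coin. The *output* of the relay is

$$
\chi=o_{\rm root}\oplus b_1\oplus\dots\oplus b_d .
$$

**Lemma 4.1.** The relay has the following properties.

1. Under every prior, every policy gains at most $d\log2$ nats.
2. For each $e\in\{0,1\}^{q^d}$, some policy makes $\chi=e_i$ in every context.
3. The output is a function $\chi_Y(i)$ of the trajectory and the leaf. If the masks are uniform and independent of the rest of the context, then $Y$ is independent of the rest of the context.

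*Proof.* In every context, the trajectory law has divergence $d\log2$ from the law in which all observations are fair coins. This gives 1.

For 2, play the bits of $e$ at the lowest nodes, and at each higher node play the observations received at its children.

For 3, each mask is determined by $(Y,i)$. Each is used exactly once, so uniform masks make every observation a fair coin. ∎

In the instances below, the first half of the episode runs relays and stores their root observations in the state. The second half has no informative observations and pays reward $1$ per step if the context *accepts* the outputs. The value is half the acceptance probability. For fixed $d$ and large $q$, the size is $n=2^q$.

**Theorem 4.2.** There is a universal $\epsilon_0>0$ such that, for every fixed $d\ge2$, the following hold for MDPs with a hidden context.

1. Suppose an algorithm accesses the prior only through samples, and has expected suboptimality below $1/8$ whenever $\max_\pi I_p(\pi)\le d\log2$. Then it needs more than $\frac12(\log_2n)^d$ samples.
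2. Under randomized ETH, no algorithm running in time $\exp(O((\log n)^{d-1}))$ has expected suboptimality at most $\epsilon_0$ whenever $\max_\pi I_p(\pi)\le3d\log2$. This holds even for explicitly given priors. The running time includes executing the policy.

*Proof.* For 1, add a label to the context, and accept if $\chi$ equals the label. Under the prior $p_e$, the leaf and the masks are uniform and the label is $e_i$. The optimal value is $1/2$.

Draw $e$ uniformly and suppose $m\le q^d/2$. With probability at least $1/2$, the test leaf is absent from the sample. Its label is then a fair coin independent of $\chi$. The expected value is therefore at most $3/8$.

For 2, randomized ETH and sparsification [19] exclude deciding 3SAT formulas of size $v$ in time $2^{o(v)}$. Dinur's theorem [20] maps such a formula, in polynomial time, to a 3-CNF of size $M=v\,\mathrm{polylog}\,v$. Satisfiable formulas stay satisfiable. Otherwise every assignment violates a fraction $g_0>0$ of the clauses, where $g_0$ is universal.

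Put $q=\lceil M^{1/d}\rceil$, identify variables with leaves, and run three relays with independent uniform masks. The information gain is at most $3d\log2$. The context picks a uniform clause and, with equal probability, one of two tests:

- The three leaves are the variables of the clause, and the outputs must satisfy it.
- All three leaves are one uniformly chosen variable of the clause, and the outputs must agree.

A satisfying assignment gives value $1/2$. For any policy, Lemma 4.1 shows that $Y$ is independent of the test and determines three assignments. If they fail the two tests with probabilities $\rho_1$ and $\rho_2$, the first assignment violates at most a fraction $\rho_1+3\rho_2$ of the clauses. An unsatisfiable formula thus has value at most $1/2-g_0/12$.

Take $\epsilon_0=g_0/100$. By Markov's inequality, running the planner and simulating its policy decides satisfiability with bounded error. This takes time $\exp(O(M^{1-1/d}))=2^{o(v)}$, a contradiction. ∎

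**Remark 4.3.** Some restriction on hidden states is necessary. Let the context be a clause, let the agent announce an assignment, and let one hidden bit record whether the clause is satisfied. With no observations the information gain is zero, yet planning to constant accuracy is NP-hard by the same gap theorem.

## 5 Conclusion and Future Work

For latent contexts with finite observable memory or informative emissions, the information gain of an episode governs both the number of training contexts and the time needed to plan. At fixed small accuracy, the exponent of $\log n$ lies between $\Omega(B)$ and $O(B\log B)$.

Our constants are large, so the algorithm is not practical as it stands. It remains open whether the factor $\log B$ can be removed and what the optimal dependence on $\epsilon$ is. Theorem 3.7 also does not maximize the C-IDS objective at positive temperature, where rare but highly informative events can matter.

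## Impact Statement

This work is theoretical, and we foresee no direct societal risk from it.

## A Proofs of Lemmas

**Proof of Lemma 2.2.** Let $\ell_i(h)$ be the product of the observation probabilities along history $h$ in context $c_i$. For a deterministic policy,

$$
m(\hat J+\tau\log m)=\frac1T\sum_t\sum_{h_{t-1}}\sum_i\ell_i(h_{t-1})\,r_{c_i}(x_t)
+\tau\sum_{h_T}\sum_i\ell_i(h_T)\log\frac{\sum_j\ell_j(h_T)}{\ell_i(h_T)} .
$$

The sums run over histories consistent with the policy. Randomized policies give averages of this expression, so deterministic ones suffice.

The contribution of each history is nonnegative, homogeneous of degree one and nondecreasing in every $\ell_i$. Round each positive transition probability down to a power of $1+\theta$, where $\theta=\epsilon/(3T(1+\log m))$. The expression shrinks by a factor of at most $(1+\theta)^T$, so $\hat J$ changes by at most $\epsilon/3$.

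Each rounded $\ell_i$ takes $O(n^2/\theta)$ values. Backward induction on $(t,z_t,\ell_1,\dots,\ell_m)$ maximizes the rounded expression in the stated time. ∎

**Proof of Lemma 3.1.** Encode each observation in $\lceil\log_2n\rceil$ bits. After the episode, append one bit with mean $r_c(x_t)$, for a uniform $t$ chosen by the seed. Its mean is $V_c(\pi)$. There are at most $n^2$ bits in all.

Replace each bit by $n^3$ conditionally independent signs of mean $\pm1/n$, and decode it by majority. Hoeffding's inequality bounds the error per bit by $e^{-n/2}$. The simulation continues from the decoded bits, with arbitrary conventions after impossible prefixes.

The conditional mean of the next sign lies in $[-1/n,1/n]$. It is determined by $c$ and the following data: the triple $x_t$, the decoded prefix (or a flag for the reward bit), and the number and sum of the signs so far in the block. Take these data as the query. Let $R$ be the decoded reward bit or the indicator of the event. Then $|\mathbb P_c(R=1)-g(c)|\le n^2e^{-n/2}\le1/D$.

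Let $y^\circ$ be signs generated in the same way from a true trajectory and its reward bit. The posterior of $C$ given $(Y,\omega)$ depends only on $Y$. Data processing therefore gives $I(C;y^\circ\mid\omega)\le I_p(\pi)+\log2$. We can couple $y=y^\circ$ except with probability $n^2e^{-n/2}$. By Fano's inequality,

$$
I(C;y\mid\omega)\le I(C;y^\circ\mid\omega)+H(y\mid y^\circ)\le I_p(\pi)+2 .
$$

Let $\mathbb P_{\rm mix}$ be the mixture of the $\mathbb P_c$ under $(p+p')/2$. It dominates half of the mixture under $p$, so $\int\mathrm{KL}(\mathbb P_c\|\mathbb P_{\rm mix})\,dp\le I_p(\pi)+3$.

Take as forecast the predictive mean of $\mathbb P_{\rm mix}$, rounded toward zero to a multiple of $1/L$. The chain rule and Pinsker's inequality give $\kappa_c\le4\,\mathrm{KL}(\mathbb P_c\|\mathbb P_{\rm mix})+2$. The same argument applies to $p'$. ∎

**Proof of Lemma 3.2.** Work under $\mathbb Q$. Pinsker's inequality gives $\mathbb E(\beta_t^k)^2\le2I(W_k;y_t\mid\mathcal F_{t-1})$. By the chain rule, the sum over $t$ is at most $2H(W_k)\le2\mathbb E|W_k|$.

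The expected number of marks at level $k+1$ is thus at most $\sum_{l\le k}(2r^2\mathbb E|W_l|+1)$. Each record has $O(K\log n)$ bits. Hence $\mathbb E|W_{k+1}|=O_D(\log n)\,\mathbb E|W_k|$. ∎

**The epoch clocks.** Let $S_j^\circ$ be the longest initial part of $S_j$ with mass at most $4D$. Let $\mathcal G$ be the event that, for all $j\le J$ and all $t$,

$$
\Big|\sum_{s\le t,\ s\in S_j^\circ}f_s^2\big(M_s^{k_j}/\gamma_s^{k_j}-1\big)\Big|\le\eta .
$$

**Lemma A.1.** Under both $\mathbb Q$ and $\mathbb P_c$, the event $\mathcal G$ fails with probability at most $4DJ/(r\eta^2)$. Suppose that $\eta,1/r\le1/(3D)$. Then on $\mathcal G$, for every starting value $D<j_0\le J$ and every $i$:

- $E_i\subseteq S_{j_i}^\circ$, and $E_i$ has mass at most $1+1/D$;
- if $\nu_i<L$, then $E_i$ has mass at least $1-1/D$.

*Proof.* Condition on $\omega$, $y$ and the variables $U^k$ with $k<k_j$. The summands are independent and centered, with variances at most $f_s^4/\gamma_s^{k_j}\le f_s^2/r$. Kolmogorov's maximal inequality and a union bound give the first claim.

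For the rest, use induction on $i$. The tiers decrease, so $S_{j_i}\cap[1,\nu_{i-1}]\subseteq E_1\cup\dots\cup E_{i-1}$. This set has mass at most $2(i-1)$.

Each increment of the clock is at most $1/r$, so $E_i\cap S_{j_i}^\circ$ has mass at most $1+1/r+2\eta\le1+1/D$. The cutoff $4D$ is therefore not reached by time $\nu_i$, and $E_i\subseteq S_{j_i}^\circ$. If $\nu_i<L$, the clock has reached $1$, so the mass is at least $1-2\eta$. ∎

The constants will satisfy the hypothesis of this lemma, and also $4DJ/(r\eta^2)\le1/D$.

**Proof of Lemma 3.3.** Call a step *omitted* if it lies in no $E_i'\cup N_i$. Let $\rho(j_0)$ be the omitted mass, and let $\|f\|^2$ be the total mass. We claim that on $\mathcal G\cap\{\|f\|^2\le D/2\}$,

$$
\sum_{j_0}\min\{1,\rho(j_0)\}\le\|f\|^2 . \tag{3}
$$

On this event Lemma A.1 gives $\nu_D=L$ and $E_i'=E_i$, and no $N_i$ is cut short. So a step in epoch $i$ is omitted exactly when it lies in $S_{j_i+1}\setminus S_{j_i}$.

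Let $\lambda_t(j_0)$ be $j_0$ minus the mass of $\bigcup_iE_i$ before step $t$. If $t$ is in epoch $i$, that mass lies in $[i-2,i+1]$. The current tier therefore lies in $[\lambda_t-2,\lambda_t+1]$.

Compare the runs started at $j_0+6$ and at $j_0$ through the gap $\lambda_t(j_0+6)-\lambda_t(j_0)$, which starts at $6$. While the gap is at least $4$, the upper run has a strictly higher tier. It then counts every step that the lower run counts or omits. So the gap does not increase, and it falls by at least the mass omitted by the lower run. If the gap ever drops below $4$, it stays below $5$, since one step changes it by at most $1$.

In either case the total decrease of the gap is at least $\min\{1,\rho(j_0)\}$. This decrease is the difference between the total masses counted by the two runs. Summing over $j_0=D+6l$ telescopes and proves (3).

Put $\bar\rho=\mathbb E_c\min\{1,\rho(j_0)\}$. Since $\mathbb E_c\|f\|^2\le2\kappa_c$, inequality (3), Markov's inequality and Lemma A.1 show that $\bar\rho$ averages to at most $(6\kappa_c+1)/D$.

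The law $\mathbb P'$ with density $\prod_iZ_i(1)$ with respect to $\mathbb Q$ uses the forecast at omitted steps and the true mean elsewhere. Let $\mathbb P''$ make this replacement only while the cumulative omitted mass, including the current step, is at most $1$. A replaced step contributes at most $f_t^2$ to the divergence, so $\mathrm{KL}(\mathbb P_c\|\mathbb P'')\le\bar\rho$. Also,

$$
\mathrm{TV}(\mathbb P'',\mathbb P')\le\mathbb P''(\rho>1)\le\bar\rho+\mathrm{TV}(\mathbb P_c,\mathbb P'') .
$$

Pinsker's inequality gives $|\Delta^{(1)}|\le\bar\rho+\sqrt{2\bar\rho}\le3\sqrt{\bar\rho}$. Average over $j_0$ using Jensen's inequality. ∎

**Proof of Lemma 3.4.** Work under $\mathbb Q$ and let $|\zeta|=2$. Then

$$
\mathbb E\big[\,|1+\zeta f_t\xi_t|\ \big|\ \mathcal F_{t-1}\big]\le(1+4f_t^2)^{1/2}\le e^{2f_t^2}.
$$

The factors indexed by $N_i$ are positive with conditional mean one, and $E_i'$ has mass at most $2$. Hence $\mathbb E[\,|Z_i(\zeta)|\mid\mathcal F_{\nu_{i-1}}]\le e^4$.

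By Cauchy's formula, the coefficient of $\zeta^d$ in $Z_i$ has conditional $L^1$ norm at most $e^42^{-d}$. Thus $Z_i(1)-\tilde Z_i$ has conditional $L^1$ norm at most $e^42^{-w}$, while $Z_i(1)$ has conditional $L^1$ norm one. Both are $\mathcal F_{\nu_i}$-measurable. Expanding the product and conditioning backward gives

$$
|\Delta^{(2)}|\le(1+e^42^{-w})^D-1\le1/D .\qquad\blacksquare
$$

**Proof of Lemma 3.5.** Work under $\mathbb Q$ with $j_0$ fixed. In this proof, constants in $O_D(\cdot)$ do not depend on $\Lambda$, $\eta$ or $r$.

*Step 1: moments.* Let $\phi_t$ be real and predictable with $\sum_t\phi_t^2\le v$. Write

$$
\sum\phi_t\beta_t^k=\sum\phi_t\xi_t-\sum\phi_t(\xi_t-\beta_t^k).
$$

The first sum on the right is a martingale for $\mathcal F_t$, and the second is one for $\mathcal F_t\vee\sigma(W_k)$. Their increments have conditional range $2|\phi_t|$. By the maximal Azuma–Hoeffding inequality, each ever exceeds $x$ in absolute value with probability at most $2e^{-x^2/(2v)}$.

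We also have $|\log(1+z)-z|\le|z|^2$ for $|z|\le1/2$. Consequently, for complex predictable $\phi_t$ with $|\phi_t|\le6/n$ and $\sum|\phi_t|^2=O_D(1)$,

$$
\Big\|\prod_t(1+\phi_t\xi_t)\Big\|_4+\Big\|\prod_t(1+\phi_t\beta_t^k)^{-1}\Big\|_4=O_D(1). \tag{4}
$$

*Step 2: a good event.* Let $\mathcal G'$ be the part of $\mathcal G$ on which the following hold for every epoch $i$, every $k\in[k_{j_i},k_{j_i}+w]$ and every $t$:

- (a) $\big|\sum_{s\le t,\,s\in S_{j_i}^\circ}f_s\beta_s^k\big|\le\Lambda/3$;
- (b) $\big|\sum_{s\le t,\,s\in S_{j_i}^\circ}f_s\big(\tilde\beta_s^kM_s^{k+1}/\gamma_s^{k+1}-\beta_s^k\big)\big|\le\eta$;
- (c) $\sum_{s\in N_i}|f_s\beta_s^k|\le\eta$;
- (d) $\sum_s(f_s\beta_s^k)^2\le\eta$.

For each $(i,k)$, Step 1 shows that (a) fails with probability at most $4e^{-\Lambda^2/(288D)}$.

In (b), rounding contributes at most $3/n$. Given $(\omega,y,U^1,\dots,U^k)$, the sampling errors are independent and centered. Either $\gamma_s^{k+1}=1$ or $\gamma_s^{k+1}\ge r^2\iota_s^k$, so their total variance has expectation at most $4D/r^2$. For large $n$, Kolmogorov's inequality bounds the failure probability by $16D/(r\eta)^2$.

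For (c), a step $s\in N_i$ lies outside $S_{j_i+1}$. Hence $\gamma_s^{k+1}<rf_s^2<1$ for large $n$, and so $\iota_s^k\le f_s^2/r$. The sum in (c) therefore has expectation at most $D/\sqrt r$.

The sum in (d) has expectation at most $18n^{-2}\mathbb E|W_K|$, which tends to zero as $n\to\infty$ by Lemma 3.2. Altogether,

$$
\mathbb Q(\mathcal G'^{\,c})\le O_D\big(e^{-\Lambda^2/(288D)}\big)+o(1), \tag{5}
$$

where $o(1)$ vanishes, uniformly over protocols and contexts, when $\eta$ is fixed, $r\to\infty$ and then $n\to\infty$.

For $0\le s\le w$ and $k=k_{j_i}+s$, define

$$
\Theta_{i,s}(\zeta)=\prod_{t\in E_i'}(1+\zeta f_t\beta_t^k)\prod_{t\in N_i}(1+f_t\beta_t^k).
$$

On $\mathcal G'$ we have $E_i'=E_i\subseteq S_{j_i}^\circ$. By (a) and (b), $\hat u_{i,s}$ is not clipped and lies within $2\eta$ of $\sum_{t\in E_i}f_t\beta_t^k$. Together with (c) and (d), this gives

$$
\big|e^{-\zeta\hat u_{i,s}}-\Theta_{i,s}(\zeta)^{-1}\big|=O(\eta e^{2\Lambda})\qquad\text{on }\mathcal G',\text{ for }|\zeta|=2 . \tag{6}
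$$

*Step 3: replacing one epoch.* Fix $i$ and put

$$
X=R\prod_{l<i}\tilde Z_l\prod_{l>i}\Phi_l .
$$

The time $\nu_i$ and all $\Phi_l$ with $l>i$ are determined by $\nu_{i-1}$ and $W_{k_{j_i}}$, because later epochs use lower tiers. So for $k=k_{j_i}+s$, the variable $X\Pi_{i,s}$ is measurable with respect to $\mathcal F_{\nu_{i-1}}\vee\sigma(W_k)$.

The ratio $Z_i/\Theta_{i,s}$ is a product of factors $(1+\phi_t\xi_t)/(1+\phi_t\beta_t^k)$, where $\phi_t$ is predictable and vanishes for $t\le\nu_{i-1}$. Each factor has mean one given $\mathcal F_{t-1}$ and $W_k$. Therefore

$$
\mathbb E\big[X\,\Pi_{i,s}\,Z_i/\Theta_{i,s}\big]=\mathbb E\big[X\,\Pi_{i,s}\big].
$$

Combine this with the telescoping identity $1=\sum_{s=0}^w\Pi_{i,s}e^{-\zeta\hat u_{i,s}}+\Pi_{i,w+1}$ to obtain

$$
\mathbb E\Big[X\Big(Z_i-\sum_{s=0}^w\Pi_{i,s}\Big)\Big]
=\sum_{s=0}^w\mathbb E\Big[X\,\Pi_{i,s}Z_i\big(e^{-\zeta\hat u_{i,s}}-\Theta_{i,s}^{-1}\big)\Big]
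+\mathbb E\big[XZ_i\,\Pi_{i,w+1}\big].
$$

Apply $\mathcal T$. The left side becomes $\mathbb E[X(\tilde Z_i-\Phi_i)]$. The last term disappears, since it is divisible by $\zeta^{w+1}$.

In the remaining terms, the factors $\Phi_l$ and $\Pi_{i,s}$ together have modulus at most $e^{O(\Lambda wD)}$ on $|\zeta|=2$. By (1) and (4), the $L^4$ norms of $\prod_{l<i}\tilde Z_l$, of $Z_i$ and of $\Theta_{i,s}^{-1}$ are $O_D(1)$. Use (6) on $\mathcal G'$ and Hölder's inequality off it. The terms $\mathbb E[X(\tilde Z_i-\Phi_i)]$ sum over $i$ to $\Delta^{(3)}$, so

$$
|\Delta^{(3)}|\le O_D(1)\,e^{O(\Lambda wD)}\big(\eta+\mathbb Q(\mathcal G'^{\,c})^{1/4}\big).
$$

*Step 4: choosing the constants.* The first term of (5) decays like $e^{-\Omega(\Lambda^2/D)}$, while the prefactor grows only exponentially in $\Lambda$. Choose $\Lambda$ large, then $\eta$ small, then $r$ large, and finally the threshold for $n$. This makes the bound at most $1/D$ and meets the conditions stated with Lemma A.1. Every choice depends only on $D$. ∎

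**Proof of Corollary 3.8.** We use the filter stability theorem of [5]. In an $\alpha$-observable POMDP with at most $n$ states, start a filter from the uniform distribution and run it on the last $O(\alpha^{-4}\log(n/\theta))$ actions and observations. Under every policy, its expected $\ell_1$ distance from the true belief is at most $\theta$.

Take $\theta=1/(Dn^3)$. In each context, use this filter to define observation probabilities and mean rewards, using the exact filter on shorter histories. The resulting CPOMDP satisfies Assumption 2.1 with the window as memory. The logarithm of its size is $O(\alpha^{-4}\log^2(nD))$.

For every context and policy, a stepwise coupling shows that the two trajectory laws are within total variation $T\theta$. The values are then within $2/D$. By Fano's inequality, $H(Y)$ and $H(Y\mid C)$ each change by at most $\log2+T^2\theta\log(|\mathcal A||\mathcal O|)$. So the information gain changes by at most $4$ under every prior.

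Apply Theorems 3.6 and 3.7 to the window model. Transferring back changes only the universal constant in Theorem 3.6, and adds $O(\tau+1/D)=O(\epsilon)$ to the error in Theorem 3.7. ∎
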